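# ESTIMATION OF A STATE-DEPENDENT NOISE LEVEL ALONG A HIDDEN FRACTIONAL BROWNIAN MOTION

Claude

*Autonomous unpublished manuscript*

A fractional Brownian motion $X$ with Hurst parameter $H$ is sampled at frequency $n$ on $[0,1]$, with conditionally independent errors of standard deviation $a(X)$. Gloter and Hoffmann found the optimal rate for $H>1/2$, treating the function $a$ as a nuisance. We ask how well $a$ itself can be recovered, when it has smoothness $s\in[1,2]$, at a point where the local time of $X$ is positive.

For Gaussian noise, the min-max rate is $n^{-s/(2s+1)}$ if $s\ge (H+1)/(2H)$. Below this threshold it is $(n^{-H/(2H+1)}/\sqrt{\log n})^{s}$, except that for $s=1$ and $H>1/2$ our upper and lower bounds differ by a factor smaller than $(\log n)^{1/6}$. For $s=1$ and $H\le 1/2$ we find the exact asymptotic constant.

## 1. Introduction.

1.1. *Motivation.* The precision of a measurement often depends on the value being measured. Gloter and Hoffmann [7] included this feature in their model of a noisy fractional Brownian motion, which has three unknowns: the Hurst parameter $H$, a scale $\sigma$ and a noise function $a$. For constant $a$, the estimation of the first two is now understood up to asymptotic efficiency [2, 16, 17].

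Much less is known about the third. In [7] it enters only through a preliminary estimate of $a^2(X_t)$ at a given time, with accuracy $n^{-1/4}$; see (16) there. We determine how far the recovery of the function $a$ can be pushed.

1.2. *Statistical model.* Let $X=\sigma W^H$, where $\sigma>0$, $H\in(0,1)$ and $W^H$ is a fractional Brownian motion with $\mathbb E[(W^H_t)^2]=|t|^{2H}$. With $t_i=i/n$, the data are

$$(1)\qquad Y_i=X_{t_i}+a(X_{t_i})\xi_i,\qquad i=0,\dots,n,$$

where the $\xi_i$ are centered with unit variance. The target is $a(x_0)$ for a given $x_0\in\mathbb R$.

1.3. *Results.* Put $s^\star=(H+1)/(2H)$ and

$$(2)\qquad r_n=\begin{cases} n^{-s/(2s+1)},& s\ge s^\star,\\[2pt] \big(n^{-H/(2H+1)}/\sqrt{\log n}\big)^{s},& s<s^\star.\end{cases}$$

Theorems 1 and 2 show that, under Gaussian noise, $r_n$ is the optimal rate for smoothness $s\in[1,2]$, up to a logarithmic gap when $s=1$ and $H>1/2$. Theorem 3 gives the exact constant when $s=1$ and $H\le1/2$.

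The class of noise functions in [7] corresponds to $s=1$, and $s^\star>1$ for every $H$. On that class the regression rate $n^{-1/3}$ is therefore always out of reach. The best exponent is $H/(2H+1)$, which decreases to $1/4$ as $H\downarrow1/2$.

## 2. Main results.

2.1. *Methodology.* Fix $0<\tau_-<\tau$, $L>0$ and $s\in[1,2]$. Let $\mathcal A_s$ be the set of $C^1$ functions $a:\mathbb R\to[\tau_-,\tau]$ such that $|a'|\le L$ and, if $s>1$,
$$|a'(x)-a'(y)|\le L|x-y|^{s-1}.$$

The path must spend time near $x_0$ for $a(x_0)$ to be estimable. As is done for diffusion coefficients [8], we express this through the local time $\ell$ of $X$ at $x_0$. It is the $L^2$ limit, as $\lambda\to\infty$, of $\int_0^1\lambda\phi(\lambda(X_t-x_0))\,dt$, where $\phi$ is the standard normal density. We have $\mathbb P[\ell>0]>0$.

The pair $(H,\sigma)$ is fixed. We call $r_n$ *achievable* if some estimator satisfies

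$$(3)\qquad \lim_{C\to\infty}\limsup_{n\to\infty}\sup_{a\in\mathcal A_s}\mathbb P_a\big[|\hat a_n-a(x_0)|>Cr_n,\ \ell>0\big]=0.$$

We call it a *lower rate* if, for some $c>0$,

$$(4)\qquad \liminf_{n\to\infty}\inf_{\hat a}\sup_{a\in\mathcal A_s}\mathbb P_a\big[|\hat a-a(x_0)|\ge cr_n,\ \ell>0\big]>0.$$

The estimators in (4) may use $H$ and $\sigma$.

2.2. *The estimation strategy.* The conditional mean of $(Y_i-x_0)^2$ given $X_{t_i}=x$ is $(x-x_0)^2+a^2(x)$. We thus face a regression on a hidden covariate. A local average of the data locates $X_{t_i}$ within $n^{-H/(2H+1)}$, and a finer resolution requires removing the error of this average.

The error has two parts. One comes from the oscillation of $X$; it is Gaussian and can be deconvolved. The other comes from the noise, and its law depends on $a$. We remove it by replacing each exponential $\exp(\mathrm i\sum_j z_j)$ with $\prod_j(1+\mathrm iz_j)$, a device familiar from the martingale central limit theorem [12]. The conditional mean of this product involves neither $a$ nor the law of the noise.

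2.3. *Statement of the results.*

**ASSUMPTION A.** Given $X$, the $\xi_i$ are independent and centered, with unit variance and fourth moments bounded by a fixed constant.

**THEOREM 1.** *Suppose that Assumption A holds and $s\in[1,2]$. For every $H\in(0,1)$ and $\sigma>0$, the estimator of Section 3 achieves the rate $r_n$. It does not use $H$, $\sigma$ or the law of the noise.*

The lower bounds concern Gaussian noise.

**ASSUMPTION B.** The $\xi_i$ are i.i.d. standard normal and independent of $X$.

**THEOREM 2.** *Suppose that Assumption B holds and $s\in[1,2]$. If $s>1$ or $H\le1/2$, then $r_n$ is a lower rate. If $s=1$ and $H>1/2$, a lower rate is*
$$r_n\Big(\frac{\log\log n}{\log n}\Big)^{(2H-1)/(4H+2)}.$$

To state the exact result, write $\alpha=2H+1$, $c_H=\Gamma(2H+1)\sin(\pi H)$ and

$$(5)\qquad m_n(\tau)=\Big(\frac{\tau^2n^{2H}}{c_H\sigma^2}\Big)^{1/\alpha},\qquad w_n(\tau)=\frac{\tau^2}{m_n(\tau)\,\alpha\sin(\pi/\alpha)}.$$

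These are the asymptotic width, in samples, and mean squared error of the Wiener smoother at noise level $\tau$. Set
$$\psi_n=\frac{\pi L}{2}\sqrt{\frac{(2H+1)\,w_n(\tau)}{(1-H)\log n}}.$$

**THEOREM 3.** *Let $s=1$ and $\varepsilon\in(0,1)$.*

(i) *Under Assumption A, for every $H\in(0,1)$, the tuning in Section 3 can be chosen, depending on $H$ and $\varepsilon$, so that*
$$\sup_{a\in\mathcal A_1}\mathbb P_a\big[|\hat a_n-a(x_0)|>(1+\varepsilon)\psi_n,\ \ell>0\big]\to0.$$

(ii) *Under Assumption B, if $H\le1/2$, then*
$$\liminf_{n\to\infty}\inf_{\hat a}\sup_{a\in\mathcal A_1}\mathbb P_a\big[|\hat a-a(x_0)|\ge(1-\varepsilon)\psi_n,\ \ell>0\big]\ge\tfrac12\mathbb P[\ell>0].$$

For Brownian motion this gives $\psi_n=\pi L\sqrt{\sigma\tau/2}\;n^{-1/4}(\log n)^{-1/2}$.

2.4. *Discussion.*

2.4.1. *About the rate.* The elbow occurs where the regression bandwidth $n^{-1/(2s+1)}$ equals the uncertainty $n^{-H/(2H+1)}$ on the position of $X$. Past this point, the resolution improves only logarithmically.

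2.4.2. *About the restriction $H>1/2$ in* [7]. The energy levels in [7] are debiased with an estimated noise variance, and the resulting errors are added in absolute value. At the critical scale, this argument needs accuracy $n^{-1/(4H+2)}$. By Theorems 1 and 2, a pointwise estimator of $a\in\mathcal A_1$ can have this accuracy if and only if $H\ge1/2$. This limits the plug-in argument, and is not a lower bound for estimating $H$.

2.4.3. *About Theorems 2 and 3.* The errors on the positions $X_{t_i}$ are strongly dependent, so products of neighboring squared residuals carry information that no single residual has. We control correlations of all orders by comparing the data with a sparse family of coin tosses. What remains is a lower bound on the conditional variance of $\sum q_iX_{t_i}$ for integers $q_i$ with odd sum.

For $H\le1/2$ a single term is asymptotically optimal in that problem, which yields the exact constant. For $H>1/2$ this is false; see the remark after Lemma 4. We have not determined the exact logarithmic factor when $s=1$ and $H>1/2$.

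2.4.4. *Related work.* Variance functions have been estimated with an observed covariate [15], and as functions of time under microstructure noise [13]. We know of no earlier min-max result for the state-dependent function in (1).

The closest theory is errors-in-variables regression with independent errors of known law [3, 6], from which we borrow deconvolution kernels. Small Gaussian errors are studied in [5], and exact constants in bias-dominated deconvolution in [1]. Our lower bound adapts the comparison of channels in [11, 19] and its use for reconstruction on graphs by Polyanskiy and Wu [14].

2.5. *Organization of the paper.* Section 3 defines the estimator and Section 4 studies its weights. The upper bounds follow in Section 5. Section 6 derives the lower bounds from an indistinguishability result, which is proved in Section 7.

## 3. Construction of an estimator.

From now on we subtract $x_0$ from $X$ and from the data, and translate $a$ accordingly. The target is then $a(0)$, and $X$ starts from the known point $-x_0$. We write $X_i$ for $X_{t_i}$.

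Our Fourier transform is $\hat K(u)=\int K(y)e^{-\mathrm iuy}dy$. Let $\mathcal K$ be the set of real Schwartz functions with $\hat K$ supported in $[-1,1]$. Fix an even $\chi\in\mathcal K$ with $\hat\chi\ge0$ and $\chi(0)=1$, so that $|\chi|\le1$.

3.1. *Preliminary estimation of $(H,\sigma)$.* Let $\bar Y(t)$ be the mean of the $Y_i$ with $|t_i-t|\le n^{-1/2}$. Then $\mathbb E(\bar Y(t)-X_t)^2\le Cn^{-H/2}$. Following the quadratic variation method [9], let $S_N$ be the mean of the squared second differences of $(\bar Y(k/N))_{0\le k\le N}$.

The second differences of $X$ have variance $\sigma^2(4-4^H)N^{-2H}$ and correlations $O(k^{2H-4})$ at lag $k$. For $N\asymp n^{1/8}$ it follows that, for some $c>0$,
$$S_N=\sigma^2(4-4^H)N^{-2H}\big(1+O_P(n^{-c})\big).$$
Take $N=\lfloor n^{1/8}\rfloor$ and set
$$\hat H=\tfrac12\log_2(S_N/S_{2N}),\qquad \hat\sigma^2=S_NN^{2\hat H}/(4-4^{\hat H}).$$
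These estimators converge at a polynomial rate, uniformly in $a$. Round $\hat H$ and $\hat\sigma$ to the nearest multiples of $(\log n)^{-3}$, and call the results $\tilde H$ and $\tilde\sigma$.

3.2. *The weights.* The tuning consists of an integer $M\ge2$, a number $\kappa>1$, a real $g\in C_c^\infty$ with $\int g=1$, and an even $K_0\in\mathcal K$ with $\int K_0=1$. Any choice is allowed in Theorem 1. Put $K_1=-K_0'$.

Let $m$ be $m_n(\tau)$ evaluated at $(\tilde H,\tilde\sigma)$. Let $g_j$ be proportional to $g(j/m)1_{\{j\notin M\mathbb Z\}}$, with $\sum_jg_j=1$. Let $I$ be the set of multiples $i$ of $M$ such that $1/\log n\le t_i\le1-1/\log n$. For $i\in I$, the variable $D_i=\sum_jg_j(X_{i+j}-X_i)$ has, for fixed weights, variance

$$(6)\qquad b^2=\tfrac12\sigma^2n^{-2H}\sum_{j,l}g_jg_l\big(|j|^{2H}+|l|^{2H}-|j-l|^{2H}\big).$$

Let $\tilde b^2$ be this expression at $(\tilde H,\tilde\sigma)$, and let $\tilde w=\tilde b^2+\tau^2\sum_jg_j^2$. Define $\lambda,\Lambda>0$ by

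$$(7)\qquad \lambda^{2s+1}e^{\kappa\Lambda^2}=n,\qquad \Lambda^2=\lambda^2\tilde w.$$

For $K\in\mathcal K$, our substitute for $\lambda K(\lambda X_i)$ is the real number

$$(8)\qquad A_i(K)=\frac{\lambda}{2\pi}\int_{-1}^1\hat K(u)\,e^{u^2\lambda^2\tilde b^2/2}\prod_j\big(1+\mathrm iu\lambda g_jY_{i+j}\big)\,du.$$

Let $(\hat\theta_0,\hat\theta_1)$ solve

$$(9)\qquad \sum_{i\in I}A_i(K_p)\big(Y_i^2-\hat\theta_0-\hat\theta_1\lambda Y_i\big)=0,\qquad p=0,1.$$

The estimator is $\hat a_n=(\hat\theta_0\vee0)^{1/2}$. If some step is undefined, we set $\hat a_n=\tau$.

With probability tending to one, $(\tilde H,\tilde\sigma)$ lies in a deterministic set of bounded cardinality, within $O((\log n)^{-3})$ of $(H,\sigma)$. By a union bound, as in Le Cam's discretization argument, we may assume in Sections 4 and 5 that it is deterministic with this accuracy.

## 4. The behavior of the weights.

Assumption A is in force. All estimates are uniform in $a\in\mathcal A_s$, and $n$ is large.

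**PROPOSITION 1.** *For $K\in\mathcal K$,*
$$n^{-1}\sum_{i\in I}A_i(K)^2=O_P\big(\lambda e^{\Lambda^2}(1+\Lambda^2)^3\big).$$

**PROPOSITION 2.** *Let $K\in\mathcal K$, and let $f=f_n$ be measurable functions with $|f(y)|\le C(1+y^2)$. Then*
$$\frac Mn\sum_{i\in I}A_i(K)f(\lambda X_i)=\ell\int Kf+o_P(1).$$

4.1. *Fractional Brownian motion.* For a compactly supported signed measure $\mu$ of total mass zero,

$$(10)\qquad \operatorname{Var}\int W^H\,d\mu=\frac{c_H}{2\pi}\int|\hat\mu(\omega)|^2|\omega|^{-\alpha}d\omega.$$

Two increments over intervals of lengths $u\le u'$, in any relative position, satisfy

$$(11)\qquad |\operatorname{Corr}|\le C(u/u')^{H\wedge(1-H)}.$$

Indeed, their covariance is a mixed second difference of $|t|^{2H}$. This function is $2H$-Hölder if $H\le1/2$, and has a $(2H-1)$-Hölder derivative otherwise. If the intervals are at distance $d$ or more, the covariance is also $O(uu'd^{2H-2})$.

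The correlation of two adjacent increments is a continuous function of the ratio of their lengths and never equals $\pm1$. By (11) it is bounded away from $\pm1$. Hence the density of $(X_t,X_{t'})$ satisfies

$$(12)\qquad \mathsf p_{t,t'}\le Ct^{-H}(t'-t)^{-H},\qquad 0<t<t'.$$

4.2. *Orders of magnitude.* We have $m\sim m_n(\tau)$, $|g_j|\le C/m$, and $g_j=0$ for $|j|>Cm$. Riemann sums and (10) give

$$(13)\qquad m\tilde w\to\frac{\tau^2}{2\pi}\int\Big(|1-\hat g(\omega)|^2|\omega|^{-\alpha}+\frac M{M-1}|\hat g(\omega)|^2\Big)d\omega.$$

Differentiating (6) in $(H,\sigma)$ gives $m|\tilde b^2-b^2|=O((\log n)^{-2})$. Put
$$\gamma=1-\frac{(2s+1)H}{2H+1},$$
so that $\gamma\le(1-H)/\alpha$, with equality if $s=1$. Also, $\gamma>0$ exactly when $s<s^\star$.

Equation (7) reads $\Lambda^{2s+1}e^{\kappa\Lambda^2}=n\tilde w^{s+1/2}\asymp n^\gamma$. Therefore

$$(14)\qquad \Lambda=O(1)\ \text{ if }\gamma\le0,\qquad \Lambda^2\sim\kappa^{-1}\gamma\log n\ \text{ if }\gamma>0.$$

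In both cases $\lambda^{-s}\asymp r_n$. With $\Delta=m/n$ we have $\Delta^{2H}\asymp\tilde w$, and for some $c>0$,

$$(15)\qquad \lambda\Delta^H\le C\sqrt{\log n},\qquad \lambda^2|\tilde b^2-b^2|\to0,\qquad \lambda^{1-1/H}e^{\Lambda^2}\le n^{-c}.$$

When $\gamma>0$, the last bound holds because its left side is $n^{-(1-H)/\alpha+\gamma/\kappa+o(1)}$ and $\kappa>1$.

4.3. *Proof of Proposition 1.* Write $A_i=A_i(K)$ and
$$Q_i=\lambda^2\tilde b^2+\lambda^2\sum_jg_j^2(\tau+|X_{i+j}|)^2.$$

**LEMMA 1.** *For every integer $p\ge0$,*
$$\mathbb E[A_i^2\mid X]\le C_p\lambda^2e^{Q_i}(1+Q_i)^{3p}\big(1+\lambda|X_i+D_i|\big)^{-2p}.$$

PROOF. The weight $A_i$ is affine in each noise variable. Its conditional second moment thus depends only on the first two moments of the noise, and we may take the $\xi_j$ to be independent random signs.

Put $z_j=\lambda g_jY_{i+j}$, so that $\lambda^2\tilde b^2+\sum z_j^2\le Q_i$. The integrand in (8) is $\hat K(u)e^{\Phi(u)}e^{\mathrm iu\sum z_j}$, where
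$$\Phi(u)=u^2\lambda^2\tilde b^2/2+\sum_j\big[\log(1+\mathrm iuz_j)-\mathrm iuz_j\big].$$
On $[-1,1]$ we have $\operatorname{Re}\Phi\le Q_i/2$, $|\Phi'|\le Q_i$, and $|\Phi^{(l)}|\le(l-1)!\,Q_i^{l/2}$ for $l\ge2$. Integration by parts gives
$$|A_i|\le C_p\lambda e^{Q_i/2}(1+Q_i)^p\Big(1+\Big|\sum_jz_j\Big|\Big)^{-p}.$$
Now $\sum z_j=\lambda(X_i+D_i)+\zeta$, where $\zeta$ is a weighted sum of signs with conditional variance at most $Q_i$. Apply $(1+|x+\zeta|)^{-1}\le(1+|\zeta|)/(1+|x|)$ and Khintchine's inequality. □

Let $h=n^\epsilon/\lambda$, where $\epsilon>0$ is small enough that $h$ decays polynomially. Let $\Omega_n$ be the event that $\|X\|_\infty\le C_1$ and that $|X_{i+j}-X_i|\le\Delta^H\log n$ whenever $i\in I$ and $g_j\ne0$. By Gaussian tail bounds, $\liminf\mathbb P[\Omega_n]$ is arbitrarily close to one for large $C_1$. By (15), $\Delta^H\log n=o(h)$.

On $\Omega_n$, if $|X_i|>h$, then $Q_i\le C\log n$ and $\lambda|X_i+D_i|\ge n^\epsilon/2$. Lemma 1 with large $p$ gives

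$$(16)\qquad \mathbb E\big[A_i^2;\ \Omega_n,\ |X_i|>h\big]=O(n^{-q})\quad\text{for every }q.$$

On $\Omega_n$, if $|X_i|\le h$, then $Q_i\le\Lambda^2+1$. The Gaussian variable $X_i+D_i$ has standard deviation at least $\sigma t_i^H/2$, so
$$\mathbb E(1+\lambda|X_i+D_i|)^{-2}\le C\lambda^{-1}t_i^{-H}.$$
Apply Lemma 1 with $p=1$, sum over $i$ and use Markov's inequality. □

4.4. *Proof of Proposition 2.* We first treat the weights $\lambda K(\lambda X_i)$. Let
$$T=\frac Mn\sum_{i\in I}\lambda(Kf)(\lambda X_i),\qquad J=\iint_{[0,1]^2}\mathsf p_{t,t'}(0,0)\,dt\,dt'.$$
The diagonal terms of $\mathbb ET^2$ contribute $O(\lambda/n)$. The density $\mathsf p$ is jointly continuous for distinct positive times, it is dominated by (12), and $|Kf|\le C(1+|y|)^{-2}$. Hence
$$\mathbb ET^2=J\Big(\int Kf\Big)^2+o(1),\qquad \mathbb E[T\ell]=J\int Kf+o(1),\qquad \mathbb E\ell^2=J.$$
So $T-\ell\int Kf\to0$ in $L^2$.

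By (16) and the rapid decay of $K$, it remains to show that $n^{-1}\sum_{i\in I}R_i\to0$ in $L^2$, where
$$R_i=\big(A_i-\lambda K(\lambda X_i)\big)f(\lambda X_i)1_{\{|X_i|\le h\}}.$$
Put $d=h^{1/H}$. Then $n^\epsilon\Delta\le d\le1/\log n$.

4.4.1. *Close pairs.* Given $X_i=x$ with $|x|\le h$, each $X_{i+j}$ with $g_j\ne0$ is Gaussian, with mean $x+O(\Delta^H\log n)=O(h)$ and standard deviation $O(h)$. Since $\lambda^2\sum g_j^2\le C\log n$, Jensen's inequality yields $\mathbb E[e^{Q_i}\mid X_i=x]\le Ce^{\Lambda^2}$. By Lemma 1 with $p=0$,
$$\mathbb ER_i^2\le Cn^{4\epsilon}\lambda^2e^{\Lambda^2}h\,t_i^{-H}.$$
Consequently
$$n^{-2}\sum_{|t_i-t_k|\le d}\mathbb E|R_iR_k|\le Cn^{5\epsilon+\epsilon/H}\lambda^{1-1/H}e^{\Lambda^2}.$$
By (15), this tends to zero if $\epsilon$ is small enough.

4.4.2. *Distant pairs.* Let $t_k-t_i>d$. Then $A_i$ and $A_k$ are independent given $X$. Moreover,

$$(17)\qquad \mathbb E[A_i\mid X]-\lambda K(\lambda X_i)=\frac\lambda{2\pi}\int\hat K(u)e^{\mathrm iu\lambda X_i}\big(\Xi_i(u)-1\big)du,$$

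where
$$\Xi_i(u)=e^{u^2\lambda^2\tilde b^2/2+\mathrm iu\lambda D_i}\,\Psi\big((\mathrm iu\lambda g_jX_{i+j})_j\big),\qquad \Psi(z)=\prod_j(1+z_j)e^{-z_j}.$$
For a complex vector $z$ with Euclidean norm $\|z\|$, we have $|\Psi(z)|\le e^{\|z\|^2/2}$. The Schwarz lemma then gives

$$(18)\qquad |\Psi(z)-1|\le3\|z\|e^{\|z\|^2/2}.$$

Let $\mathsf E$ denote expectation given $(X_i,X_k)=(x,x')$, where $|x|,|x'|\le h$. We claim that

$$(19)\qquad \mathsf E\big[\Xi_i(u)\Xi_k(u')\big]\to1$$

uniformly in $i,k,x,x'$ and in complex $u,u'$ of modulus at most 2.

The conditioning fixes the standardized increments of $X$ over $[0,t_i]$ and $[t_i,t_k]$ at values that are $O(\log n)$. Their correlation is bounded away from $\pm1$. By (11), their covariances with the increments that make up $D_i$ and $D_k$ are $O(\Delta^Hn^{-c})$. Also,
$$\operatorname{Cov}(D_i,D_k)=O(\Delta^2d^{2H-2})=O(\Delta^{2H}n^{-c}).$$
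By Gaussian regression and (15), the vector $\lambda(D_i,D_k)$ has conditional mean $o(1)$ and conditional covariance $\lambda^2\tilde b^2\,\mathrm{Id}+o(1)$. Setting $G=\mathrm i\lambda(uD_i+u'D_k)$, we obtain

$$(20)\qquad e^{(u^2+u'^2)\lambda^2\tilde b^2/2}\,\mathsf E[e^G]\to1.$$

To handle $\Psi$, let $z$ be the concatenation of its two arguments in $\Xi_i(u)\Xi_k(u')$. The Gaussian shift formula, continued analytically to complex coefficients, gives
$$\mathsf E[e^G\Psi(z)]=\mathsf E[e^G]\;\mathsf E[\Psi(z^*)].$$
Here $z^*$ is obtained from $z$ by adding to each $X_l$ its conditional covariance with $G$. These shifts are $O(\lambda\Delta^{2H})=O(h)$.

Thus $\|z^*\|^2$ is at most $C\log n$ times a weighted average of squared moduli of Gaussian variables with means and standard deviations $O(h)$. It follows that $\mathsf E\|z^*\|^2\to0$ and, by Jensen's inequality, $\mathsf Ee^{\|z^*\|^2}=O(1)$. With (18) and (20), this proves (19).

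Since $\Xi_i(0)=1$, the entire function $\mathsf E[(\Xi_i(u)-1)(\Xi_k(u')-1)]$ tends to zero uniformly for $|u|,|u'|\le2$. By Cauchy's estimates, so do its derivatives on $[-1,1]^2$. Multiply the formulas (17) for $i$ and $k$, apply $\mathsf E$, and integrate by parts four times in each variable. Using (12), we get
$$|\mathbb ER_iR_k|\le o(1)\,\lambda^2\,\mathbb E\big[(1+\lambda|X_i|)^{-2}(1+\lambda|X_k|)^{-2}\big]\le o(1)\,t_i^{-H}(t_k-t_i)^{-H}.$$
The sum over distant pairs is therefore $o(n^2)$. □

## 5. Proof of Theorems 1 and 3(i).

5.1. *Proof of Theorem 1.* Let $v=a^2$, $\theta_0=v(0)$, $\theta_1=v'(0)/\lambda$ and
$$f(y)=\lambda^s\big[(y/\lambda)^2+v(y/\lambda)-v(0)-v'(0)y/\lambda\big].$$
Since $s\le2$, we have $|f(y)|\le C(1+y^2)$. Write
$$Y_i^2-\theta_0-\theta_1\lambda Y_i=\lambda^{-s}f(\lambda X_i)+\zeta_i.$$
Given $X$, the $\zeta_i$ are independent and centered, with variances at most $C(1+X_i^2)$.

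The weights use only observations whose indices are not multiples of $M$. They are therefore conditionally independent of $(\xi_i)_{i\in I}$. Proposition 1 and (7) give
$$\frac Mn\sum_{i\in I}A_i(K_p)\zeta_i=O_P(\lambda^{-s}\rho_n),\qquad \rho_n^2=(1+\Lambda^2)^3e^{-(\kappa-1)\Lambda^2}.$$
The same bound holds with $Y_i-X_i$ in place of $\zeta_i$. The sequence $\rho_n$ is bounded. It tends to zero when $s=1$, because then $\gamma>0$. Hence $\lambda^{1-s}\rho_n\to0$ in all cases.

We have $\int K_p(y)y^q\,dy=1_{\{p=q\}}$ for $p,q\in\{0,1\}$. By Proposition 2, the matrix of the system (9), multiplied by $M/n$, tends to $\ell\,\mathrm{Id}$ in probability. Applying Proposition 2 to $f$ as well, we find that on $\{\ell>0\}$,

$$(21)\qquad \lambda^s\big(\hat\theta_0-v(0)\big)=\int K_0f+O_P(\rho_n)+o_P(1).$$

The right side is bounded in probability, $\lambda^{-s}\asymp r_n$, and $a(0)\ge\tau_-$. This proves (3). □

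5.2. *Proof of Theorem 3(i).* For an even $K\in\mathcal K$ with integral one, put $E_K(y)=\int_0^yK-\frac12\operatorname{sgn}y$. When $s=1$, integration by parts gives
$$\int K_0f=-\int E_{K_0}(y)\,v'(y/\lambda)\,dy+o(1).$$
Since $|v'(y/\lambda)|\le2L(a(0)+L|y|/\lambda)$, (21) and (14) yield, on $\{\ell>0\}$,

$$(22)\qquad |\hat a_n-a(0)|\le\big(L\|E_{K_0}\|_1+o_P(1)\big)\sqrt{\frac{\kappa\tilde w}{\gamma\log n}},\qquad \gamma=\frac{1-H}{2H+1}.$$

*Choice of $K_0$.* There is an odd real entire function $\mathsf G$ of exponential type at most one such that $\|\mathsf G-\operatorname{sgn}\|_1=\pi$; see [18], Theorem 4. Fix $K$ as above. The function $\beta=\frac12(\mathsf G-\operatorname{sgn})-E_K$ is odd, integrable and of exponential type at most one.

The functions $\beta_\epsilon(y)=\beta((1-\epsilon)y)\chi(\epsilon y)$ belong to $\mathcal K$ and tend to $\beta$ in $L^1$ as $\epsilon\downarrow0$. For $K_0=K+\beta_\epsilon'$ we have $E_{K_0}=E_K+\beta_\epsilon$. So $\|E_{K_0}\|_1$ can be made arbitrarily close to $\pi/2$.

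*Choice of $g$.* Let
$$F(\omega)=\frac1{1+|\omega|^\alpha},\qquad\text{so that}\qquad \frac1{2\pi}\int F=\frac1{\alpha\sin(\pi/\alpha)}.$$
Completing the square gives
$$|1-\hat g|^2|\omega|^{-\alpha}+|\hat g|^2=F+(1+|\omega|^{-\alpha})|\hat g-F|^2.$$
Fourier transforms of test functions are dense in $L^2((\omega^2+|\omega|^{2-\alpha})d\omega)$, since this measure is tempered for $\alpha<3$. By adding to $g$ the derivative of a real test function, we can therefore make the integral of the last term arbitrarily small.

By (13), for such $g$ and large $M$, the limit of $\tilde w/w_n(\tau)$ is arbitrarily close to one. Taking $\kappa$ close to one in (22) finishes the proof. □

## 6. Proof of Theorems 2 and 3(ii).

Assumption B is now in force. The symbols $\lambda$, $m$ and $h$ are defined afresh.

6.1. *Preliminaries.* Fix $\tau_-<\tau_1<\tau_0<\tau$ and put $\tau_2^2=\tau_0^2-\tau_1^2$. For a function $V$ with $|V|\le1$ and $V(0)>0$, and for $\delta\to0$, consider
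$$a_\pm=(\tau_0^2\pm\tau_2^2\delta V)^{1/2},\qquad \mathsf d_n=\frac{a_+(0)-a_-(0)}2\sim\frac{\tau_2^2\,\delta\,V(0)}{2\tau_0}.$$
Under $a_\pm$, the data can be realized as $Y_i=Z_i+\tau_2Z_i'$, where

$$(23)\qquad Z_i=X_i+\tau_1\xi_i',\qquad Z_i'=\big(1\pm\delta V(X_i)\big)^{1/2}\xi_i'',$$

and $\xi',\xi''$ are independent standard Gaussian noises, independent of $X$. Let $\mathrm{TV}_n$ be the largest difference between the probabilities that the two hypotheses give to an event of $\sigma(Z,Z')$.

The law of $(X,Z)$ does not depend on the sign, and local averages of $Z$ estimate each $X_t$ consistently. Approximating $1_{\{\ell>0\}}$ in $L^2$ by bounded continuous functions of finitely many $X_t$, we obtain events $\mathcal Z_n\in\sigma(Z)$ whose symmetric difference with $\{\ell>0\}$ has vanishing probability. The two-point testing bound, applied on $\mathcal Z_n$, gives

$$(24)\qquad \inf_{\hat a}\max_\pm\mathbb P_{a_\pm}\big[|\hat a-a_\pm(0)|\ge\mathsf d_n,\ \ell>0\big]\ge\tfrac12\big(\mathbb P[\ell>0]-\mathrm{TV}_n\big)-o(1).$$

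Define
$$k_n=\begin{cases}\lceil\alpha/(H(s-1))\rceil,&s>1,\\ \lceil2\log n/\log\log n\rceil,&s=1,\end{cases}\qquad e(k)=\begin{cases}1,&H\le1/2,\\ c_0k^{-(2H-1)/(2H+1)},&H>1/2,\end{cases}$$
where $c_0=c_0(H)\in(0,1]$ comes from Lemma 4 below. The lower bounds rest on the following result.

**PROPOSITION 3.** *Suppose $\gamma>0$ and let $\epsilon\in(0,1/4)$. Let $\varphi$ be a real trigonometric polynomial with $|\varphi|\le1$, all of whose frequencies are odd integers. Set*

$$(25)\qquad \lambda^2=\frac{(\gamma+3\epsilon)\log n}{(1-2\epsilon)\,e(k_n)\,w_n(\tau_1)},\qquad V(x)=\varphi(\lambda x)\,\chi(n^{-\epsilon}\lambda x).$$

*If $\delta=O(\lambda^{-s})$, then $\mathrm{TV}_n\to0$.*

6.2. *Proof of Theorem 2.* In both cases below, $\|V'\|_\infty\le C\lambda$ and $\|V''\|_\infty\le C\lambda^2$. Hence $a_\pm\in\mathcal A_s$ for $\delta=c\lambda^{-s}$, if $c$ is small and $n$ is large.

If $\gamma\le0$, take $\lambda=n^{1/(2s+1)}$ and $V(x)=\chi(\lambda x)$. The Kullback–Leibler divergence between the two laws of $(X,Z,Z')$ is at most
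$$C\delta^2\sum_i\mathbb EV(X_i)^2\le C\delta^2(1+n/\lambda)\le Cc^2.$$
For small $c$, Pinsker's inequality and (24) give the claim.

If $\gamma>0$, apply Proposition 3 with $\varphi=\cos$. Then (24) holds with $\mathrm{TV}_n\to0$ and $\mathsf d_n\asymp\lambda^{-s}\asymp r_n\,e(k_n)^{s/2}$. This is the stated lower rate in every case. □

6.3. *Proof of Theorem 3(ii).* The $2\pi$-periodic function equal to $1-2|y|/\pi$ on $[-\pi,\pi]$ has only odd frequencies. Let $\varphi$ be one of its Fejér means with $\varphi(0)\ge1-\epsilon$. Then $|\varphi|\le1$ and $|\varphi'|\le2/\pi$.

Take $\lambda$ and $V$ from (25), where now $e(k_n)=1$, and define $\delta$ by
$$\frac{\tau_2^2\delta}{2\tau_0}=(1-\epsilon)\frac{\pi L}{2\lambda}.$$
Then $\|a_\pm'\|_\infty\le(1-\epsilon)L+o(1)$, so $a_\pm\in\mathcal A_1$ for large $n$. Moreover,
$$\liminf_{n\to\infty}\frac{\mathsf d_n}{\psi_n}\ge(1-\epsilon)^2\Big(\frac{(1-2\epsilon)\gamma}{\gamma+3\epsilon}\Big)^{1/2}\Big(\frac{\tau_1}{\tau}\Big)^{2H/\alpha}.$$
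The right side is arbitrarily close to one for small $\epsilon$ and $\tau_1$ close to $\tau$. Proposition 3 and (24) complete the proof. □

## 7. Proof of Proposition 3.

We first replace $Z'$ by a sparse family of coin tosses. We then extract from $X$ a component with finite dependence range that $Z$ does not reveal. Finally, we show that this component hides the sign in each cluster of tosses.

Throughout, $m=m_n(\tau_1)$, $w=w_n(\tau_1)$, and $\mathcal I$ denotes mutual information.

7.1. *Reduction to coin tosses.* The next lemma uses the $\chi^2$ criterion for one channel to be less noisy than another, and its tensorization [11, 14, 19]. We include the argument.

**LEMMA 2.** *There is a universal $C_0$ such that the following holds when $C_0\delta^2\le1/2$. Let a binary variable $B$, a random vector $Z$ and variables $u_0,\dots,u_n\in[-1,1]$ have any joint law. Given all of them, draw independently for each $i$:*

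- *a variable $Z_i'$ with law $\mathcal N(0,1+\delta u_i)$;*
- *an integer $\nu_i\ge0$ with $\mathbb P[\nu_i=l]=(C_0\delta^2)^l$ for $l\ge1$, and then a sign $\eta_i$ with mean $u_i^{\nu_i}/2$.*

*Then $\mathcal I(B;Z,Z')\le\mathcal I(B;Z,\nu,\eta)$.*

PROOF. Consider one coordinate. Let $P,P'$ be laws on $[-1,1]$, and let $d_l$ be the difference of their $l$th moments. For either channel, let $p,p'$ be the corresponding output densities. Let $J(\beta)$ be the mutual information between the output and a bit that selects $P$ with probability $\beta$, and $P'$ otherwise. Then $J$ is continuous, $J(0)=J(1)=0$, and
$$-J''(\beta)=\int\frac{(p-p')^2}{\beta p+(1-\beta)p'}.$$
For the coin channel, this is at least $\frac18\sum_{l\ge1}(C_0\delta^2)^ld_l^2$.

For the Gaussian channel, expand the $\mathcal N(0,1+z)$ density as $\sum_lz^lh_l(y)$. Cauchy's estimate on $|z|=1/8$ gives $|h_l(y)|\le C8^le^{-4y^2/9}$. For $\delta<1/8$, the denominator above is at least $ce^{-4y^2/7}$. By the Cauchy–Schwarz inequality,
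$$(p-p')^2\le\sum_{l\ge1}2^l\delta^{2l}h_l^2d_l^2.$$
Hence $-J''\le C\sum_{l\ge1}(128\delta^2)^ld_l^2$.

For large $C_0$, the coin information minus the Gaussian information is thus concave in $\beta$. It vanishes at both ends, so it is nonnegative.

Now replace the $Z_i'$ by the $(\nu_i,\eta_i)$ one at a time. At each step, apply the one-coordinate inequality conditionally on $Z$ and on the other current outputs. By the chain rule, the information does not decrease. □

7.2. *A hidden component with finite range.* Let $\varrho$ be the correlation function whose spectral density is proportional to $F(\omega)=(1+|\omega|^\alpha)^{-1}$. For a finitely supported real sequence $q$, put $\hat q(\omega)=\sum_jq_je^{-\mathrm ij\omega}$ and
$$\mathcal E(q)=\sum_{i,j}q_iq_j\,\varrho\Big(\frac{i-j}m\Big)=\frac{\tau_1^2}{2\pi w}\int_{\mathbb R}|\hat q(\omega)|^2F(m\omega)\,d\omega.$$

**LEMMA 3.** *For large $n$ there are an integer $r\asymp m$ and a stationary centered Gaussian sequence $U$ such that:*

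(i) *$\operatorname{Cov}(U_i,U_j)=0$ if $|i-j|>r$;*

(ii) *$(1-\epsilon)w\,\mathcal E(q)\le\operatorname{Var}(\sum q_iU_i)\le(1-\epsilon/4)w\,\mathcal E(q)$ for all $q$;*

(iii) *the conditional covariance matrix of $(X_i)_{r<i\le n}$ given $Z$ dominates the covariance matrix of $(U_i)_{r<i\le n}$.*

PROOF. Let $\vartheta\in\mathcal K$ be an even probability density, and set $F_R(\omega)=\int F(\omega+y/R)\vartheta(y)\,dy$. We have $|(\log F)'|\le\alpha$ and $F(\omega+y)/F(\omega)\le C(1+|y|)^\alpha$. So $F_R/F\to1$ uniformly as $R\to\infty$. For a large fixed $R$, the covariance
$$\operatorname{Cov}(U_0,U_j)=(1-\epsilon/2)\,w\,\varrho(j/m)\,\hat\vartheta\big(j/(Rm)\big)$$
satisfies (i) and (ii), with $r=\lceil Rm\rceil$.

For (iii), let $q$ be supported in $(r,n]$. With $\beta_i$ the regression coefficients on $Z$,
$$\operatorname{Var}\Big(\sum q_iX_i\Bigm|Z\Big)=\operatorname{Var}\Big(\sum(q_i-\beta_i)X_i\Big)+\tau_1^2\sum\beta_i^2.$$
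As $X_0$ is deterministic, we may change $q$ at index 0 to a sequence $q'$ with $\sum(q_i'-\beta_i)=0$. For $|\omega|\le\pi$, put
$$x=|m\omega|^{-\alpha},\qquad y=\sum_{l\ne0}|m(\omega+2\pi l)|^{-\alpha}=O(m^{-\alpha}).$$
By (5) and (10), the conditional variance equals
$$\frac{\tau_1^2}{2\pi}\int_{-\pi}^\pi\Big(|\hat q'-\hat\beta|^2(x+y)+|\hat\beta|^2\Big)d\omega\ \ge\ \frac{\tau_1^2}{2\pi}\int_{-\pi}^\pi|\hat q'|^2\,\frac{x+y}{1+x+y}\,d\omega.$$
On the other hand,
$$\sum_{l\in\mathbb Z}F\big(m(\omega+2\pi l)\big)\le\frac x{1+x}+y\le(1+y)^2\,\frac{x+y}{1+x+y}.$$
The conditional variance is therefore at least $(1-o(1))w\,\mathcal E(q')$, uniformly in $q$. By (ii), this is at least $\operatorname{Var}(\sum q_i'U_i)$. Finally, $U_0$ is independent of $(U_i)_{i>r}$, so $\operatorname{Var}(\sum q_i'U_i)\ge\operatorname{Var}(\sum q_iU_i)$. □

7.3. *Integer combinations.*

**LEMMA 4.** *Let $l\le k$, let $q_1,\dots,q_l$ be integers with odd sum, and let $y_1,\dots,y_l$ be real. For a suitable $c_0(H)$,*
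$$\mathcal E:=\sum_{i,j}q_iq_j\,\varrho(y_i-y_j)\ge e(k).$$

PROOF. *The case $H\le1/2$.* If $H=1/2$, then $\varrho(y)=e^{-|y|}$. If $H<1/2$, the mixture representation of the Linnik law [10] states that
$$\frac1{1+|\omega|^\alpha}=\frac{\sin(\pi\alpha/2)}\pi\int_0^\infty\frac{2z}{z^2+\omega^2}\;\frac{z^\alpha\,dz}{1+2z^\alpha\cos(\pi\alpha/2)+z^{2\alpha}}.$$
Thus $\varrho$ is a probability mixture of the functions $e^{-z|y|}$. Each of these is the covariance of a stationary Markov process $T$ with values $\pm1$. The sum $\sum q_jT(y_j)$ is an odd integer, so its second moment is at least one. (This parity argument is the classical one behind hypermetric inequalities [4].)

*The case $H>1/2$.* We may assume $\sum q_j\ge1$. Let $Q(y)=\sum_jq_j1_{\{y_j\le y\}}$. Fix a smooth probability density $\phi_0$ supported in $[-1,1]$, and let $Q_\theta$ be the convolution of $Q$ with $\theta^{-1}\phi_0(\cdot/\theta)$. For $0<\theta\le1$,
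$$\omega^{-2}\,|\hat\phi_0(\theta\omega)-\hat\phi_0(\omega)|^2\,(1+|\omega|^\alpha)\le C\theta^{2-\alpha}.$$
Plancherel's formula therefore gives

$$(26)\qquad \|Q_1'\|_2^2\le C\mathcal E,\qquad \|Q_\theta-Q_1\|_2^2\le C\theta^{2-\alpha}\mathcal E.$$

There is an interval $J$ on which $Q_1$ passes from $1/4$ to $3/4$ while staying between these values. Take $\theta=k^{-2/\alpha}$ and $T=k\theta=k^{(2H-1)/(2H+1)}$, so that $\theta^{2-\alpha}=T^2$.

If $|J|\le4T$, the Cauchy–Schwarz inequality gives $\|Q_1'\|_2^2\ge1/(16T)$. If $|J|>4T$, we use that $Q_\theta$ is integer-valued outside a set of measure at most $2k\theta=2T$. This gives $\|Q_\theta-Q_1\|_2^2\ge T/8$. In both cases (26) yields $\mathcal E\ge c_0/T$. □

REMARK. For $H>1/2$ the bound $\mathcal E\ge1$ fails. Since $1-\varrho(y)\sim c|y|^{2H}$, the coefficients $(1,-1,1)$ at the points $(-y,0,y)$ give $\mathcal E-1\sim c(4-2\cdot4^H)|y|^{2H}<0$ as $y\to0$.

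7.4. *Completion of the proof.* Let $B$ be a uniform random sign that selects the hypothesis in (23). By Pinsker's inequality, it suffices to show that $\mathcal I(B;Z,Z')\to0$. Apply Lemma 2 with $u_i=BV(X_i)$. Since $\nu$ is independent of $B$, we must show that
$$\mathcal I(B;Z,\eta\mid\nu)\to0.$$
The signs $\eta_i$ with $\nu_i=0$ carry no information and are discarded. Write $k=k_n$ and $h=n^\epsilon/\lambda$. Note that $C^k=n^{o(1)}$ for every constant $C$, and that $\sqrt w=o(h)$.

7.4.1. *The clusters are small.* Cut the set $\{i:\nu_i\ge1\}$ into clusters at every gap larger than $r$. Call $\nu$ *good* if this set avoids $[0,r]$ and each cluster $\mathcal C$ satisfies $\sum_{i\in\mathcal C}\nu_i\le k$.

A cluster that violates the last condition contains a sequence $i_1\le\dots\le i_k$ with gaps at most $r$, in which each index $i$ occurs at most $\nu_i$ times. Since $\mathbb P[\nu_i\ge l]\le(2C_0\delta^2)^l$, a union bound gives
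$$\mathbb P[\nu\text{ is not good}]\le C\delta^2r+(n+1)(C\delta^2r)^k.$$
If $s>1$, then $\delta^2r\le Cn^{-2H(s-1)/\alpha}$. If $s=1$, then $\delta^2r\le C/\log n$. By the choice of $k$, the bound tends to zero. The information never exceeds $\log2$, so the values of $\nu$ that are not good contribute $o(1)$.

7.4.2. *The clusters decouple.* By Lemma 3(iii), we can realize
$$X_i=\mu_i+U_i,\qquad r<i\le n,$$
with $U$ independent of $(Z,\mu)$, and $(Z,\mu,U)$ independent of $(B,\nu)$. Fix a good $\nu$. Revealing $\mu$ can only increase the information.

Given $(B,Z,\mu)$, the vectors $\eta_{\mathcal C}=(\eta_i)_{i\in\mathcal C}$ are independent by Lemma 3(i), and their laws do not involve $Z$. Hence, for this $\nu$,

$$(27)\qquad \mathcal I(B;Z,\eta)\le\sum_{\mathcal C}\mathcal I(B;\eta_{\mathcal C}\mid\mu).$$

Given $B$ and $\mu$, an outcome $\eta_{\mathcal C}$ has probability
$$P_B(\eta_{\mathcal C})=2^{-|\mathcal C|}\,\mathbb E_U\prod_{i\in\mathcal C}\Big(1+\tfrac12\eta_iB^{\nu_i}V(\mu_i+U_i)^{\nu_i}\Big)\ge4^{-|\mathcal C|}.$$
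When the product is expanded, only terms of odd total degree depend on $B$. Put
$$\mathsf m_{\mathcal C}=\max\Big\{\Big|\mathbb E_U\prod_{i\in S}V(\mu_i+U_i)^{\nu_i}\Big|:\ S\subset\mathcal C,\ \sum_{i\in S}\nu_i\text{ odd}\Big\},$$
with $\max\emptyset=0$. Then $|P_+-P_-|\le2\mathsf m_{\mathcal C}$. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence, we get

$$(28)\qquad \mathcal I(B;\eta_{\mathcal C}\mid\mu)\le\mathbb E\sum_{\eta_{\mathcal C}}\frac{(P_+-P_-)^2}{2(P_++P_-)}\le8^k\,\mathbb E\,\mathsf m_{\mathcal C}^2.$$

7.4.3. *Odd moments are small.* The function $V$ is the Fourier transform of a measure with bounded total variation, carried by $\lambda(2\mathbb Z+1)+[-1/h,1/h]$. A moment of odd order $l\le k$, at indices $i_1,\dots,i_l$ with repetitions allowed, is therefore bounded by
$$C^k\sup\exp\Big(-\tfrac12\operatorname{Var}\sum_{j=1}^l\omega_jU_{i_j}\Big).$$
The supremum runs over frequencies with $|\omega_j-\lambda q_j|\le1/h$ for some odd integers $q_j$.

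Since $l$ is odd, so is $\sum q_j$. By Lemma 3(ii), Lemma 4 and the triangle inequality, the standard deviation of $\sum\omega_jU_{i_j}$ is at least
$$\lambda\sqrt w\,\Big(\sqrt{(1-\epsilon)e(k)}-kn^{-\epsilon}\Big)\ge\lambda\sqrt{(1-2\epsilon)\,e(k)\,w}$$
for large $n$. With (25), this gives, for every value of $\mu$,

$$(29)\qquad 8^k\mathsf m_{\mathcal C}^2\le n^{-\gamma-3\epsilon+o(1)}.$$

7.4.4. *Few clusters contribute.* Suppose that $|\mu_i|>n^\epsilon h$ for all $i\in\mathcal C$. Since $\chi$ is a Schwartz function and $\operatorname{Var}U_i\le h^2$,
$$\mathsf m_{\mathcal C}\le\max_{i\in\mathcal C}\mathbb E_U\big|\chi\big((\mu_i+U_i)/h\big)\big|=O(n^{-q})\quad\text{for every }q.$$
There are at most $n$ such clusters, so they contribute $o(1)$ to (27).

For the others, the independence of $\mu$ and $U$ gives
$$\mathbb P\big[|\mu_i|\le n^\epsilon h\big]\le2\,\mathbb P\big[|X_i|\le2n^\epsilon h\big]\le Cn^\epsilon h\,t_i^{-H}.$$
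Their expected number, averaged over $\nu$ and $\mu$, is thus at most
$$C\delta^2n^{1+\epsilon}h\le Cn^{1+2\epsilon}\lambda^{-2s-1}=n^{\gamma+2\epsilon+o(1)}.$$
By (27)–(29), they contribute at most $n^{-\epsilon+o(1)}$. Hence $\mathcal I(B;Z,\eta\mid\nu)\to0$, which proves Proposition 3. □
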